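\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,margin=3.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\pk}{\mathrm{packed}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\st}{\mathrm{stat}}

\begin{document}
\title{A short proof of the upper tail large deviations for Brownian motions with one-sided collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Brownian motions in which every particle is reflected off its left neighbor, Weiss obtained the upper tail rate functions for packed, periodic and stationary initial conditions from Fredholm determinants. We give a short elementary proof of all three results. The only outside input is the classical Burke theorem for two Brownian particles. The main observation is that, on the exponential scale, each positive exponential moment of a particle's displacement in the periodic system agrees with that in a Poisson system of suitable density, where the displacement is Gaussian. The equation for this density accounts for the Lambert W function in the periodic rate function.
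\end{abstract}

\section{Introduction}

Brownian motions with one-sided collisions are one of the basic solvable models of the KPZ universality class. Their distributions are given by Fredholm determinants for the standard initial conditions, and the scaling limits have been derived from these formulas \cite{FSW15a,FSW15b,WFS17}. We show that the upper tail large deviations need much less of this structure.

The model is driven by independent standard Brownian motions $B_n$, which are also independent of the ordered initial positions. Particle $n$ is reflected off particle $n-1$ according to the Skorokhod formula
\begin{equation}\label{eqSk}
 x_n(t)=\max\Big\{x_n(0)+B_n(t),\ \max_{0\le s\le t}\big(x_{n-1}(s)+B_n(t)-B_n(s)\big)\Big\}.
\end{equation}
If there is a leftmost particle, it moves freely, and iterating \eqref{eqSk} gives
\begin{equation}\label{eqLPP}
\begin{aligned}
 x_n(t)&=\sup_{j\le n}\big\{x_j(0)+Y_{j,n}(t)\big\},\\
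 Y_{j,n}(t)&=\max_{0=s_j\le\dots\le s_{n+1}=t}\ \sum_{i=j}^n\big(B_i(s_{i+1})-B_i(s_i)\big).
\end{aligned}
\end{equation}
A system indexed by $\Z$ is defined by sending the label of the leftmost particle to $-\infty$, so it is again given by \eqref{eqLPP}; see \cite[Section~3.1]{FSW15a}.

We consider three initial conditions. The packed system has labels $n\ge1$ and starts from $x^\pk_n(0)=0$. The periodic system has labels $n\in\Z$ and starts from $x^\fl_n(0)=n$. The stationary, or Poisson, system has labels $n\in\Z$, with $x^\st_0(0)=0$ and independent $\mathrm{Exp}(1)$ initial gaps.

Weiss \cite{Wei25} determined the upper tail rate function of $x_t(t)$ in all three cases. His proofs start from three determinantal formulas and use steepest descent. The periodic case involves a contour passing through the branches of the Lambert W function, and the stationary case involves an analytic continuation in the density.

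In this paper the three theorems are deduced from one pair of inequalities, Proposition~\ref{propKey}. The idea is easiest to see in the periodic case. Bounding the supremum in \eqref{eqLPP} by one term from below and by a sum from above, we get bounds on $\E e^{\theta x_0(t)}$ which involve the initial condition only through $\E e^{\theta x_{-k}(0)}$, $k\geq0$. This number is $e^{-\theta k}$ for unit gaps and $(\rho/(\rho+\theta))^k$ for independent exponential gaps of rate $\rho$. The two systems therefore obey the same bounds if
\begin{equation}\label{eqMatch}
 \frac{\rho}{\rho+\theta}=e^{-\theta},\qquad\text{that is,}\qquad \rho e^{-\rho}=(\rho+\theta)e^{-(\rho+\theta)}.
\end{equation}
In the second system $x_0(t)$ is Gaussian by Burke's theorem. This determines the growth rate of the exponential moments, or Lyapunov exponent, of the first system, and a Legendre transform gives the rate function. Equation \eqref{eqMatch} is where the Lambert W function comes from.

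The packed case is older than \cite{Wei25}. There the position of a particle is distributed as a largest GUE eigenvalue \cite{Bar01,GTW01}, whose upper tail is known; see \cite{MS14}, and \cite{BDG01} for the method in the GOE case. The work closest to ours is that of Janjigian \cite{Jan19}, who follows an approach to large deviations through stationary models that goes back to Sepp\"al\"ainen \cite{Sep98}. From Burke's theorem he obtains the packed rate function and the packed and stationary Lyapunov exponents, so these two exponents are not new here. His proof establishes the existence of limits by subadditivity, derives a variational problem over two boundaries by discretization, and inverts it with a result from \cite{Jan15}. A second variational problem and a minimax theorem then give the stationary exponents. The periodic case is not treated there.

We share with \cite{Jan19} the use of Burke's theorem and the comparison of a maximum with a sum. The simplification comes from applying them to the particle that starts at the origin, so that only one discrete index appears. The periodic and stationary exponents can then be read off by substitution, without first solving the packed case and without any variational problem. The packed exponent takes one further paragraph. Subadditivity and discretization are not needed.

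Two other precedents should be mentioned. The first inequality of Proposition~\ref{propKey} is a Brownian analogue of \cite[Lemma~3.1]{EJS20}, which is derived there for exponential last passage percolation from an identity of Rains. For the KPZ equation, upper tail rate functions for general initial data were obtained through Lyapunov exponents in \cite{GL20}.

\section{Main Results}

As in \cite{Wei25}, we call $r$ the upper tail rate function of a system if
\begin{equation}
 \lim_{t\to\infty}t^{-1}\log\Pb\big(x_t(t)\ge 2t+at\big)=-r(a)\qquad\text{for every }a>0.
\end{equation}
Here $x_t$ stands for $x_{\lfloor t\rfloor}$. Theorems~\ref{thmPacked}--\ref{thmStat} are the three theorems of \cite{Wei25}. The determinantal proofs also yield subexponential prefactors in the first two cases. These are not part of the theorems, and we do not recover them.

\begin{theorem}\label{thmPacked}
The packed system has the upper tail rate function
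\begin{equation}\label{eqPackedRate}
 r^\pk(a)=(2+a)\sqrt{a+\frac{a^2}{4}}+2\log\left(1+\frac a2-\sqrt{a+\frac{a^2}{4}}\right).
\end{equation}
\end{theorem}

For $z<-1$, let $\varphi(z)$ be the unique $w\in(-1,0)$ with $we^w=ze^z$. In other words, $\varphi(z)$ is the principal branch of the Lambert W function evaluated at $ze^z$.

\begin{theorem}\label{thmFlat}
The periodic system has the upper tail rate function
\begin{align}
 r^\fl(a)&=\max_{z<-1}\left\{\big(\varphi(z)-z\big)\left(\frac{z+\varphi(z)}{2}+1+a\right)\right\}\label{eqFlatRate}\\
 &=\max_{\theta>0}\left\{(1+a)\theta-\frac{\theta^2}{2}\coth\frac\theta2\right\}.\label{eqFlatCoth}
\end{align}
The maximizer in \eqref{eqFlatRate} is the unique $z_a<-1$ satisfying
\begin{equation}\label{eqza}
 (z_a+1)(\varphi(z_a)+1)+a=0.
\end{equation}
\end{theorem}

The elementary form \eqref{eqFlatCoth} does not appear in \cite{Wei25}. It gives the asymptotics of \cite[Proposition~1]{Wei25} with slightly smaller error terms.

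\begin{proposition}\label{propAsy}
We have $r^\fl(a)=\frac43a^{3/2}+\Or(a^{5/2})$ as $a\to0$. Moreover, for all $a>0$,
\begin{equation}\label{eqAsy}
 0\le\frac{(1+a)^2}{2}-r^\fl(a)\le\frac{(1+a)^2}{e^{1+a}-1}.
\end{equation}
\end{proposition}

\begin{theorem}\label{thmStat}
The stationary system has the upper tail rate function
\begin{equation}\label{eqStatRate}
 r^\st(a)=-\frac{a^2}{4}+\left(1+\frac a2\right)\sqrt{a+\frac{a^2}{4}}+\log\left(1+\frac a2-\sqrt{a+\frac{a^2}{4}}\right).
\end{equation}
\end{theorem}

\section{Packed initial condition}

The one result we quote is the Brownian version of Burke's output theorem \cite{HW90,OY01}, in the form given in \cite[Proposition~3.6]{FSW15a}.

\begin{proposition}[Burke's theorem]\label{propBurke}
Let $W$ and $B$ be standard Brownian motions and let $\zeta$ be exponential with rate $\rho>0$, all independent. Put
\[
 D(t)=\max\Big\{\zeta+B(t),\ \max_{0\le s\le t}\big(W(s)+\rho s+B(t)-B(s)\big)\Big\}.
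\]
Then $D(t)-\zeta-\rho t$, $t\ge0$, is a standard Brownian motion.
\end{proposition}

Fix $\theta>0$, and for $t>0$ and integers $k\ge0$ write
\[
 M_k(t)=\E e^{\theta Y_{n-k,n}(t)},
\]
which does not depend on $n$. Choosing $s_{j+1}=0$ in \eqref{eqLPP} shows that $Y_{j,n}\ge Y_{j+1,n}$. Hence $M_k(t)$ is nondecreasing in $k$, and $\E e^{\theta x_n^\pk(t)}=M_{n-1}(t)$. For any initial condition indexed by $\Z$, formula \eqref{eqLPP} and independence give
\begin{equation}\label{eqSandwich}
 \sup_{k\ge0}\ \E\big[e^{\theta x_{n-k}(0)}\big]M_k(t)\ \le\ \E e^{\theta x_n(t)}\ \le\ \sum_{k\ge0}\E\big[e^{\theta x_{n-k}(0)}\big]M_k(t).
\end{equation}
We will need both sides only for geometric weights. For $c>0$ define
\[
 A_t(c)=\sup_{k\ge0}e^{-ck}M_k(t),\qquad S_t(c)=\sum_{k\ge0}e^{-ck}M_k(t),
\]
and
\begin{equation}\label{eqPsi}
 \psi(c)=\frac{\theta^2}{2}+\frac{\theta^2}{e^c-1}=\frac{\theta^2}{2}\coth\frac c2 .
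\end{equation}
The dependence of these quantities on $\theta$ is suppressed.

\begin{proposition}\label{propKey}
For all $\theta,c,t>0$,
\begin{equation}\label{eqKey}
 A_t(c)\le e^{t\psi(c)}\le S_t(c).
\end{equation}
For fixed $\theta$ and $c$, both $A_t(c)$ and $S_t(c)$ equal $e^{t\psi(c)+o(t)}$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $\rho=\theta/(e^c-1)$, so that $\rho/(\rho+\theta)=e^{-c}$ and $\psi(c)=\theta\rho+\theta^2/2$. We use a finite system with a drifting leftmost particle, as in \cite[Section~3]{FSW15a}. Start particles $y_{-N},\dots,y_0$ with $y_0(0)=0$ and independent gaps $\zeta_j=y_j(0)-y_{j-1}(0)\sim\mathrm{Exp}(\rho)$, so that $\E e^{\theta y_{-k}(0)}=e^{-ck}$. Drive $y_{-N}$ by $B_{-N}(t)+\rho t$, and let the other particles follow \eqref{eqSk}.

The displacement $y_{j-1}(\cdot)-y_{j-1}(0)$ depends only on the Brownian motions and gaps with index less than $j$, so it is independent of $(B_j,\zeta_j)$. By Proposition~\ref{propBurke} and induction on $j$, every displacement is a Brownian motion with drift $\rho$. In particular, $\E e^{\theta y_0(t)}=e^{t\psi(c)}$.

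On the other hand, by \eqref{eqLPP}, $y_0(t)$ is the maximum of the terms $y_{-k}(0)+Y_{-k,0}(t)$, $0\le k\le N$, except that the drift raises the term $k=N$ by an amount in $[0,\rho t]$. Therefore
\begin{equation}\label{eqFinite}
 e^{-cN}M_N(t)\ \le\ e^{t\psi(c)}\ \le\ \sum_{k=0}^{N-1}e^{-ck}M_k(t)+e^{\theta\rho t}e^{-cN}M_N(t).
\end{equation}
As $N\ge0$ is arbitrary, the left inequality gives $A_t(c)\le e^{t\psi(c)}$. Used with $c/2$ in place of $c$, it also shows that $e^{-cN}M_N(t)\to0$ as $N\to\infty$. Letting $N\to\infty$ in the right inequality completes the proof of \eqref{eqKey}.

For $b,\e>0$, summing a geometric series gives $S_t(b+\e)\le A_t(b)/(1-e^{-\e})$. We apply this with $b=c$ and with $b=c-\e$, where $0<\e<c$, and use \eqref{eqKey}:
\[
 (1-e^{-\e})\,e^{t\psi(c+\e)}\le A_t(c)\le S_t(c)\le\frac{e^{t\psi(c-\e)}}{1-e^{-\e}}.
\]
The last assertion follows because $\psi$ is continuous.
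\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmPacked}]
Let $n=\lfloor t\rfloor$. The function $-\psi'(c)=\theta^2/(4\sinh^2(c/2))$ is strictly decreasing, and it equals $1$ at the point $c_*$ defined by $\theta=2\sinh(c_*/2)$. We claim that
\begin{equation}\label{eqPackedLyap}
 \Lambda^\pk(\theta):=\lim_{t\to\infty}t^{-1}\log M_{n-1}(t)=c_*+\psi(c_*)=c_*+\sinh c_*.
\end{equation}
The upper bound is the first inequality of \eqref{eqKey} at $c=c_*$.

For the lower bound fix $c>c_*$. The terms $e^{-ck}M_k(t)$ tend to zero as $k\to\infty$, so their supremum is attained at some $k_t$. By Proposition~\ref{propKey}, for every $b>0$,
\[
 ck_t+t\psi(c)+o(t)=\log M_{k_t}(t)\le bk_t+t\psi(b).
\]
Thus $(c-b)k_t/t\le\psi(b)-\psi(c)+o(1)$. Letting $t\to\infty$, and then $b\to c$ from either side, we find $k_t/t\to-\psi'(c)<1$. So $k_t\le n-1$ for large $t$, and monotonicity in $k$ gives
\[
 \liminf_{t\to\infty}t^{-1}\log M_{n-1}(t)\ge\lim_{t\to\infty}t^{-1}\log M_{k_t}(t)=-c\psi'(c)+\psi(c).
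\]
Letting $c\downarrow c_*$ proves \eqref{eqPackedLyap}.

Since $\mathrm d\theta/\mathrm dc_*=\cosh(c_*/2)$, we have $(\Lambda^\pk)'(\theta)=2\cosh(c_*/2)=\sqrt{4+\theta^2}$, so Lemma~\ref{lemGE} below applies. The derivative equals $2+a$ when $\cosh(c_*/2)=1+a/2$, that is, when $\sinh(c_*/2)=\sqrt{a+a^2/4}$. At this point $(2+a)\theta=2\sinh c_*$. The rate function is therefore $\sinh c_*-c_*$, which is \eqref{eqPackedRate}.
\end{proof}

The passage from moments to tails, used in all three cases, is the standard G\"artner--Ellis argument \cite[Section~2.3]{DZ98}. We include the proof because we work with positive $\theta$ only.

\begin{lemma}\label{lemGE}
Let $X_t$ be real random variables and let $I=(0,\theta_0)$ with $0<\theta_0\le\infty$. Suppose that $\Lambda(\theta)=\lim_{t\to\infty}t^{-1}\log\E e^{\theta X_t}$ exists, is finite and is differentiable on $I$, and that $\Lambda'$ is an increasing bijection from $I$ onto $(2,\infty)$. Then for every $a>0$,
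\[
 \lim_{t\to\infty}t^{-1}\log\Pb(X_t\ge2t+at)=-\max_{\theta\in I}\big\{(2+a)\theta-\Lambda(\theta)\big\},
\]
and the only maximizer is the solution $\theta_a$ of $\Lambda'(\theta_a)=2+a$.
\end{lemma}

\begin{proof}
Put $v=2+a$. Strict convexity of $\Lambda$ identifies the maximizer, and Markov's inequality for $e^{\theta_aX_t}$ gives the upper bound. For the lower bound let $\e>0$, choose $\theta$ with $\Lambda'(\theta)=v+\e$, and let $\Qb_t$ have density $e^{\theta X_t}/\E e^{\theta X_t}$ with respect to $\Pb$. For small $h>0$, Markov's inequality gives
\begin{align*}
 \limsup_{t\to\infty}t^{-1}\log\Qb_t\big(X_t\le vt\big)&\le\Lambda(\theta-h)-\Lambda(\theta)+hv,\\
 \limsup_{t\to\infty}t^{-1}\log\Qb_t\big(X_t\ge(v+2\e)t\big)&\le\Lambda(\theta+h)-\Lambda(\theta)-h(v+2\e).
\end{align*}
Both right sides are $-\e h+o(h)$, hence negative for small $h$. Consequently
\[
 \Pb(X_t\ge vt)\ge e^{-\theta(v+2\e)t}\,\E\big[e^{\theta X_t}\big]\,\Qb_t\big(v<X_t/t<v+2\e\big)=e^{-t(\theta(v+2\e)-\Lambda(\theta))+o(t)}.
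\]
As $\e\to0$ we have $\theta\to\theta_a$, and the lower bound follows.
\end{proof}

\section{Periodic initial condition}

Here the weights in \eqref{eqSandwich} are exactly geometric, so Proposition~\ref{propKey} gives the Lyapunov exponent directly.

\begin{proposition}\label{propFlat}
For every $\theta>0$,
\begin{equation}\label{eqFlatLyap}
 \Lambda^\fl(\theta):=\lim_{t\to\infty}t^{-1}\log\E e^{\theta x_t^\fl(t)}=\theta+\frac{\theta^2}{2}\coth\frac\theta2 .
\end{equation}
\end{proposition}

\begin{proof}
The bounds \eqref{eqSandwich} read $e^{\theta n}A_t(\theta)\le\E e^{\theta x^\fl_n(t)}\le e^{\theta n}S_t(\theta)$. Take $n=\lfloor t\rfloor$ and apply Proposition~\ref{propKey} with $c=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFlat}]
One change of variables both verifies the hypothesis of Lemma~\ref{lemGE} and produces \eqref{eqFlatRate}. Set
\[
 z=-\frac{\theta}{1-e^{-\theta}},\qquad w=-\frac{\theta}{e^\theta-1}.
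\]
In the notation of \eqref{eqMatch}, these are $-\rho-\theta$ and $-\rho$. We have $-1/z=\int_0^1e^{-\theta s}\,\mathrm ds$ and $-1/w=\int_0^1e^{\theta s}\,\mathrm ds$. So, as $\theta$ runs through $(0,\infty)$, $z$ decreases strictly from $-1$ to $-\infty$ and $w$ increases strictly from $-1$ to $0$. From $w-z=\theta$ and $z=we^\theta$ we get $ze^z=we^w$, and hence $w=\varphi(z)$.

By \eqref{eqPsi}, $\Lambda^\fl(\theta)=\theta+\theta^2/2-\theta w$. Logarithmic differentiation of $w$ gives $\theta\,\mathrm dw/\mathrm d\theta=w(1+z)$, and so
\begin{equation}\label{eqFlatDer}
 (\Lambda^\fl)'(\theta)=1+\theta-w-w(1+z)=2+(-1-z)(1+w).
\end{equation}
The last two factors are positive and strictly increasing in $\theta$, and their product runs from $0$ to $\infty$. Thus Lemma~\ref{lemGE} applies and yields the rate function \eqref{eqFlatCoth}. This is the same as \eqref{eqFlatRate}, because
\[
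 (2+a)\theta-\Lambda^\fl(\theta)=\theta\Big(1+a+w-\frac\theta2\Big)=(w-z)\Big(\frac{z+w}{2}+1+a\Big).
\]
By \eqref{eqFlatDer}, the equation $(\Lambda^\fl)'(\theta)=2+a$, whose unique solution is the maximizer, is exactly \eqref{eqza}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propAsy}]
The right side of \eqref{eqFlatLyap} is analytic at zero, with expansion $2\theta+\theta^3/12+\Or(\theta^5)$. Hence $a=\theta_a^2/4+\Or(\theta_a^4)$ and $\theta_a=2\sqrt a+\Or(a^{3/2})$ as $a\to0$. It follows that
\[
 r^\fl(a)=a\theta_a-\frac{\theta_a^3}{12}+\Or(\theta_a^5)=\frac43a^{3/2}+\Or(a^{5/2}).
\]
For \eqref{eqAsy}, write the expression maximized in \eqref{eqFlatCoth} as $(1+a)\theta-\theta^2/2-\theta^2/(e^\theta-1)$. Dropping the last term gives the first inequality, and choosing $\theta=1+a$ gives the second.
\end{proof}

\section{Poisson initial condition}

Now the weights in \eqref{eqSandwich} are the maximum of two geometric sequences, one for each side of the origin.

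\begin{proposition}\label{propStat}
For every $\theta\in(0,1)$,
\begin{equation}\label{eqStatLyap}
 \Lambda^\st(\theta):=\lim_{t\to\infty}t^{-1}\log\E e^{\theta x_t^\st(t)}=\theta-\frac{\theta^2}{2}-\log(1-\theta).
\end{equation}
\end{proposition}

\begin{proof}
Let $c_+=-\log(1-\theta)$ and $c_-=\log(1+\theta)$. Then $\E e^{\theta x^\st_j(0)}$ equals $e^{c_+j}$ for $j\ge0$ and $e^{c_-j}$ for $j\le0$. Since $c_+\ge c_->0$, it equals $\max_\pm e^{c_\pm j}$ for all $j\in\Z$. So \eqref{eqSandwich} gives
\[
 \max_\pm\,e^{c_\pm n}A_t(c_\pm)\le\E e^{\theta x_n^\st(t)}\le\sum_\pm e^{c_\pm n}S_t(c_\pm).
\]
By Proposition~\ref{propKey}, the limit in \eqref{eqStatLyap} exists and equals $\max_\pm\{c_\pm+\psi(c_\pm)\}$. From \eqref{eqPsi} we get $\psi(c_\pm)=\theta\mp\theta^2/2$. The term with $c_+$ is the larger one, as it exceeds the other by $-\log(1-\theta^2)-\theta^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmStat}]
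With $\lambda=1-\theta$ we have $\Lambda^\st(\theta)=(1-\lambda^2)/2-\log\lambda$ and $(\Lambda^\st)'(\theta)=\lambda+1/\lambda$. The derivative increases strictly from $2$ to $\infty$ as $\theta$ runs through $(0,1)$, so Lemma~\ref{lemGE} applies. The maximizer satisfies $\lambda^2=(2+a)\lambda-1$, that is, $\lambda=1+a/2-\sqrt{a+a^2/4}$. The rate function is
\[
 (2+a)(1-\lambda)-\frac{1-\lambda^2}{2}+\log\lambda=1+a-\Big(1+\frac a2\Big)\lambda+\log\lambda,
\]
and inserting the value of $\lambda$ gives \eqref{eqStatRate}.
\end{proof}

\begin{remark}
Suppose that $x_0(0)=0$ and that the initial gaps are independent copies of any random variable $\zeta>0$. Let $\theta>0$ satisfy $\E e^{\theta\zeta}<\infty$, and put $c_\pm=\pm\log\E e^{\pm\theta\zeta}$. Then $c_+\ge c_->0$ by Jensen's inequality. The proof of Proposition~\ref{propStat} shows that $t^{-1}\log\E e^{\theta x_t(t)}$ converges to $\max_\pm\{c_\pm+\psi(c_\pm)\}$ in this generality. Proposition~\ref{propFlat} is the case $\zeta=1$.
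\end{remark}

\end{document}
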